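# Cycle products and stability under do-interventions: a dimension-free bound and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The backShift method identifies a linear cyclic causal model from unknown shift interventions, provided that every cycle product is below one in absolute value. We ask how far this assumption can be replaced by stability under do-interventions. Our main result is a lower bound that holds for every graph and every number of variables. If a model without self-loops has a cycle whose absolute coefficients have geometric mean $\zeta$, then some do-intervention leaves a system with spectral radius above $0.228\,\zeta$. Under the other assumptions of backShift, models with spectral radius at most $0.228$ under all do-interventions are therefore identifiable, however their cycles intersect. A margin is necessary. With $0.787$ in place of $0.228$, backShift can return a wrong and unstable model, and with $0.94$ no method can identify all models. The bound follows from a matrix inequality that strengthens a theorem of Rump: a matrix whose principal minors have modulus at most one is diagonally similar to a matrix whose entries have modulus below $3+2\sqrt2$.

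## 1 Introduction

Equilibrium data can reveal the equations of a feedback system without revealing which variable each equation determines. Consider the model

$$x_j=Bx_j+c_j+e_j,\qquad j\in\mathcal J, \tag{1}$$

where $B\in\mathbb R^{p\times p}$ is the connectivity matrix, $c_j$ is an unknown random shift in environment $j$, and the noise $e_j$ may be correlated through hidden variables. Rothenhäusler, Heinze, Peters and Meinshausen [1] showed that three generic environments determine the rows of $I-B$ up to order and scale. Their method, backShift, fixes the scale by excluding self-loops. It fixes the order by assuming $CP(B)<1$, where $CP(B)$ is the largest absolute product of coefficients along a directed cycle.

The motivation for this assumption is stability. If a cycle with product above one can be isolated, the iteration leading to equilibrium diverges. A footnote in [1] notes that do-interventions can isolate cycles when no cycle has its vertex set inside that of another. For other graphs, the argument deletes individual edges. A do-intervention cannot do this, since it holds entire variables fixed. Thus a strong cycle could be cancelled by other cycles on the same variables in every do-experiment.

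We bound the extent of this cancellation. Fixing the variables outside a set $S$ leaves the iteration $x_S\leftarrow B_Sx_S+\text{const}$, where $B_S$ is the principal submatrix on $S$. Its rate of convergence is the spectral radius $\rho(B_S)$. Define

$$\rho_{\rm do}(B):=\max_{S\ne\emptyset}\rho(B_S),\qquad 
\zeta(B):=\max_{k\ge1}\ \max_{i_1,\dots,i_k\ \text{distinct}}\big|B_{i_1i_2}B_{i_2i_3}\cdots B_{i_ki_1}\big|^{1/k}. \tag{2}$$

The condition $\rho_{\rm do}(B)<1$ is the asymptotic stability of Hyttinen, Eberhardt and Hoyer [2]. Without self-loops, $\zeta(B)<1$ is equivalent to $CP(B)<1$, and we prove

$$\rho_{\rm do}(B)\ \ge\ 0.228\,\zeta(B).$$

Neither the signs of the coefficients nor the number of overlapping cycles affects the constant.

Earlier uniqueness results based on stability restrict the graph. Lacerda et al. [3] proved that stability selects a unique model when the cycles are disjoint. They observed that this fails for intersecting cycles and asked how to search efficiently for stable models. The corresponding local result of Dai et al. [4] also assumes disjoint cycles, and a recent Gaussian result [5] treats a single known cycle. Madaleno et al. [6] avoid the choice of a model by learning a coarsened graph. Norm bounds such as $\|B\|_{\rm op}<1$, used in [7], give $CP(B)<1$ immediately because they bound each coefficient. A bound on spectral radii gives no such direct control.

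The closest mathematical result is due to Rump [8, 9]. For a real matrix $A$, let $\rho^{\pm}(A)$ be the largest modulus of a real eigenvalue obtainable by changing the signs of rows. Let $\delta(A):=\max_{S\neq\emptyset}|\det A_S|^{1/|S|}$. Rump proved

$$\rho^{\pm}(A)\ge(3-2\sqrt2)\,\zeta(A),\qquad (2^{1/p}-1)\,\rho^{\pm}(A)\le\delta(A)\le\rho^{\pm}(A).$$

Since $\rho_{\rm do}\ge\delta$, these inequalities give a sufficient stability margin of order $1/p$. The loss in passing from $\rho^\pm$ to $\delta$ is real: the all-ones matrix has $\rho^\pm=p$ and $\delta=1$. We show that Rump's cycle bound nevertheless holds for $\delta$ itself, with the same constant, and with a better one when the diagonal is zero. We know of no earlier dimension-free bound on $\zeta$ in terms of $\delta$ or $\rho_{\rm do}$.

Section 2 states the bound and Section 3 derives identifiability. Section 4 gives examples that limit further improvement. The main proof is in Appendix A.

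## 2 Setting and lower bound

### 2.1 Notation

The graph of a square matrix has an edge $l\to k$ when its $(k,l)$ entry is nonzero. Self-loops count as cycles of length one. A cycle is *critical* if it attains $\zeta$ in (2). An *arc* of a cycle is a nonempty set of consecutive vertices, possibly all of them.

Two matrices $B,B'$ are *equivalent* if $I-B'=T(I-B)$, where $T$ is a permutation matrix times an invertible diagonal matrix. Data from (1) then also follow the model with matrix $B'$, shifts $Tc_j$ and noise $Te_j$.

### 2.2 Assumptions

Let $\eta_{j,k}$ be the variance of the $k$-th component of $c_j$ minus its average variance in the other environments. The conditions used in [1] are as follows.

- **(A)** $I-B$ is invertible, $B$ has zero diagonal, and $CP(B)<1$.
- **(B)** $B$ and the law of $e_j$ do not depend on $j$, and $c_j$ is uncorrelated with $e_j$.
- **(C)** Each $c_j$ has a diagonal covariance matrix.
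- **(D)** For all $k\ne l$ there are $j,j'$ with $\eta_{j,k}\eta_{j',l}\ne\eta_{j,l}\eta_{j',k}$.

Theorem 1 of [1] gives the following under (A)–(D). The matrix $I-B$ is the only invertible $D$ with unit diagonal and $CP(I-D)<1$ for which all matrices $D\{\mathrm{Cov}(x_j)-\mathrm{Cov}(x_{j'})\}D^T$ are diagonal. The population version of backShift therefore returns $B$.

Conditions (B)–(D) are preserved by equivalence. Only (A) distinguishes between equivalent models.

### 2.3 The bound

For an integer $g\ge1$, let $s_g\in(0,1)$ be the unique solution of

$$\sqrt2\,(1-s)=s^g,\qquad\text{and put}\quad\theta_g:=s_g^2/2. \tag{3}$$

Then $\theta_1=3-2\sqrt2$, $\theta_2=0.2287\ldots$ and $\theta_3=0.264\ldots$, and $\theta_g$ increases to $1/2$.

**Theorem 1.** *Let $A$ be a real or complex square matrix whose graph has a cycle, but none of length less than $g$. Every critical cycle has an arc $S$ such that*

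$$\rho(A_S)\ \ge\ |\det A_S|^{1/|S|}\ >\ \theta_g\,\zeta(A).$$

One may always take $g=1$, and one may take $g=2$ if there are no self-loops.

The proof moves the critical cycle onto the diagonal by shifting the columns, and then performs Gaussian elimination. Each change in a pivot is a product of two factors. One can grow exponentially with the length of the eliminated arc, while the other is proportional to a principal minor of $A$. If these minors decay fast enough, the pivots stay away from zero. The determinant on the whole cycle is then large, and it is itself a principal minor.

**Corollary 2.** *If every principal minor of $A\in\mathbb C^{p\times p}$ has modulus at most one, there is a positive diagonal matrix $X$ such that all entries of $X^{-1}AX$ have modulus less than $3+2\sqrt2$. No constant smaller than $2$ has this property for all $p$.*

The proof is in Appendix B.

**Computational cost.** Although there are exponentially many do-interventions, the one in Theorem 1 can be found with polynomially many arithmetic operations. Karp's algorithm [10] finds a critical cycle. It remains to compare the determinants on its at most $p^2$ arcs.

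## 3 Identifiability

Theorem 1 lets us replace (A) by a condition on convergence rates alone.

**Theorem 3.** *Let $B$ have zero diagonal and satisfy $\rho_{\rm do}(B)\le\theta_2$.*

1. *Assumption (A) holds. No other matrix with zero diagonal and $\rho_{\rm do}\le\theta_2$ is equivalent to $B$. Given the rows of $I-B$ up to order and scale, one linear assignment problem recovers $B$.*
2. *If (B)–(D) hold, population backShift returns $B$. Any model with zero diagonal and $\rho_{\rm do}\le\theta_2$ that satisfies (B) and (C) and produces the same covariance matrices has connectivity matrix $B$.*

*Proof.* Since $\rho(B)<1$, the matrix $I-B$ is invertible. If the graph has a cycle, Theorem 1 gives $\theta_2\zeta(B)<\rho_{\rm do}(B)\le\theta_2$. Hence $CP(B)<1$, and (A) holds.

The rest of part 1 is the assignment argument of [1]. A nontrivial permutation of the rows of $I-B$ multiplies the absolute product of the diagonal entries by a product of absolute cycle products, which is less than one. The correct order is thus the unique maximizer of the absolute diagonal product. This maximizer does not depend on the scales of the rows.

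For part 2, the true model and any competitor both satisfy (A). Both diagonalize the covariance differences, so Theorem 1 of [1] applies. ∎

Part 1 also applies to the non-Gaussian observational setting of [3], where independent component analysis supplies the rows up to order and scale.

**Remark (self-loops).** Let $B$ have an arbitrary diagonal and satisfy $\rho_{\rm do}(B)\le1/7$. Solving each equation for its own variable gives the equivalent matrix $\bar B$ with zero diagonal and $\bar B_{kl}=B_{kl}/(1-B_{kk})$ for $k\neq l$. It predicts the same equilibria under do-interventions. Since $|B_{kk}|\le1/7$, Theorem 1 with $g=1$ gives

$$\zeta(\bar B)\le\tfrac76\,\zeta(B)\le\tfrac16(3+2\sqrt2)<1.$$

Under (B)–(D), population backShift therefore returns $\bar B$.

To state how far Theorem 3 can be improved, consider real matrices of all sizes with zero diagonal. Let $r_{CP}$ be the supremum of those $r$ for which $\rho_{\rm do}(B)\le r$ implies $CP(B)<1$. Let $r_{\rm id}$ be the supremum of those $r$ for which no two distinct equivalent matrices both have $\rho_{\rm do}\le r$.

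**Corollary 4.** *With $\varphi=(1+\sqrt5)/2$,*

$$0.228<r_{CP}\le\varphi^{-1/2}<0.787,\qquad r_{CP}\le r_{\rm id}<0.94.$$

The lower bounds follow from Theorem 3 and its proof. The upper bounds are proved in Sections 4.1 and 4.2.

## 4 Examples

### 4.1 A stable model that backShift replaces by an unstable one

Fix $r\in(\varphi^{-1/2},1)$. Take four variables, indexed modulo 4, with nonzero coefficients

$$B_{i,i-1}=r\sqrt\varphi,\qquad B_{i,i+1}=(-1)^i\,r/\sqrt\varphi .$$

The two-cycles have alternating products $\pm r^2$. The two four-cycles have products $r^4\varphi^2$ and $r^4\varphi^{-2}$.

A principal submatrix on two variables has spectral radius $r$ or zero. On three variables the two-cycles cancel, and the characteristic polynomial is $\lambda^3$. On all four it is

$$\lambda^4+(2-\varphi^2-\varphi^{-2})r^4=\lambda^4-r^4.$$

Thus $\rho_{\rm do}(B)=r$, whereas $CP(B)=r^4\varphi^2>1$. This proves $r_{CP}\le\varphi^{-1/2}$.

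Solving equation $i$ for $x_{i-1}$ gives an equivalent model with nonzero coefficients

$$B'_{k,k+1}=1/(r\sqrt\varphi),\qquad B'_{k,k+2}=(-1)^k/\varphi .$$

All of them are below one in modulus, so $B'$ satisfies (A). Under (B)–(D), population backShift returns $B'$. On vectors of period two, $B'$ acts as a $2\times2$ matrix whose eigenvalues satisfy

$$\lambda^2=\varphi^{-2}+r^{-2}\varphi^{-1}>\varphi^{-2}+\varphi^{-1}=1.$$

The true model converges under every do-intervention. The returned model is unstable even without intervention.

### 4.2 Two stable models that no method can distinguish

Let $u=0.44$ and define

$$I-B=\begin{pmatrix}1&1&-2u\\u&1&1\\1&u&1\end{pmatrix},\qquad 
I-B'=\begin{pmatrix}1&u&1\\1&1&-2u\\u&1&1\end{pmatrix}.$$

The two matrices differ by a permutation of rows. Permuting the shifts and the noise accordingly, the models produce the same data in any number of environments, whatever the distributions. Their causal effects differ: the direct effect of $x_2$ on $x_1$ is $-1$ in one and $-0.44$ in the other.

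In both models the two-cycles have products $u,u,-2u$, and the full characteristic polynomial is $\lambda^3+1-2u^3$. Hence

$$\rho_{\rm do}(B)=\rho_{\rm do}(B')=\max\{(2u)^{1/2},(1-2u^3)^{1/3}\}<0.94.$$

This proves $r_{\rm id}<0.94$. After a small perturbation of the six coefficients of $B$, the same permutation followed by rescaling gives a matrix close to $B'$. By continuity of $\rho_{\rm do}$, the ambiguity persists on an open set, so a genericity assumption cannot remove it.

With self-loops, ambiguity appears already at $r=1/\sqrt3$. Let

$$B=r\begin{pmatrix}1&\sqrt2\\-\sqrt2&-1\end{pmatrix}.$$

Its eigenvalues are $\pm ir$, so $\rho_{\rm do}(B)=\rho_{\rm do}(B^T)=r$. Since $2r^2=1-r^2$, the rows of $I-B^T$ are multiples of those of $I-B$ in reverse order. Thus $B$ and $B^T$ are equivalent, and their causal effects have opposite signs.

### 4.3 Stability permits exponentially large cycle products

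By Theorem 1, a model without self-loops and with $\rho_{\rm do}<1$ has $CP(B)<4.38^{\,p}$. Exponential growth does occur.

**Proposition 5.** *For every $p$ divisible by five, there is a real $p\times p$ matrix $B$ with zero diagonal, $\rho_{\rm do}(B)\le0.99$ and $CP(B)\ge(5/4)^{p/5}$.*

The construction is in Appendix C.

### 4.4 No intervention size up to $p/2$ can be omitted

One might hope to assume stability only under interventions on a few variables. Then no margin implies (A).

**Proposition 6.** *Let $p\ge3$, $0\le d\le p/2$ and $K>0$. There is a real $p\times p$ matrix $B$ with zero diagonal and $\zeta(B)=K$ whose spectral radius is zero under every do-intervention that does not fix exactly $d$ variables.*

*Proof.* Arrange the variables cyclically in $p-d$ groups $V_i$, of which $d$ have two members and the others have one. Set $\sigma(v)=1$ for the first member of each group and $\sigma(v)=-1$ for the second. Let $B_{wv}=K\sigma(v)$ for $v\in V_i$ and $w\in V_{i+1}$, with all other entries zero. Then $\zeta(B)=K$.

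Suppose $B_Sx=\lambda x$ with $\lambda\ne0$ and $x\neq0$. Then $S$ meets every group, since otherwise $B_S$ is acyclic. The vector $x$ has a constant value $\xi_i$ on $S\cap V_i$, and

$$\lambda\xi_{i+1}=K\xi_i\sum_{v\in S\cap V_i}\sigma(v).$$

If one of these sums vanished, all $\xi_i$ would vanish. So $S$ contains exactly one member of each group, and exactly $d$ variables are fixed. ∎

## 5 Conclusion

Stability under all do-interventions cannot by itself replace the cycle-product assumption of backShift. With a fixed margin it can, for every graph and every number of variables. The thresholds for the cycle-product condition and for identifiability therefore both lie strictly between zero and one. Corollary 4 brackets them, and we have not determined their exact values.

## References

[1] D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen. backShift: Learning causal cyclic graphs from unknown shift interventions. In *Advances in Neural Information Processing Systems 28*, 2015. arXiv:1506.02494.

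[2] A. Hyttinen, F. Eberhardt, and P.O. Hoyer. Learning linear cyclic causal models with latent variables. *Journal of Machine Learning Research*, 13:3387–3439, 2012.

[3] G. Lacerda, P. Spirtes, J. Ramsey, and P.O. Hoyer. Discovering cyclic causal models by independent components analysis. In *Uncertainty in Artificial Intelligence*, pages 366–374, 2008.

[4] H. Dai et al. Local causal discovery with linear non-Gaussian cyclic models. arXiv:2403.14843, 2024.

[5] Causal effect identifiability in linear structural causal models with cycles. arXiv:2612.18781, 2026.

[6] F. Madaleno, F.C. Pereira, and A. Markham. Coarsening linear non-Gaussian causal models with cycles. arXiv:2605.10163, 2026.

[7] J.-C. Hütter and P. Rigollet. Estimation rates for sparse linear cyclic causal models. arXiv:1906.03371, 2019.

[8] S.M. Rump. Theorems of Perron–Frobenius type for matrices without sign restrictions. *Linear Algebra and its Applications*, 266:1–42, 1997.

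[9] S.M. Rump. Ill-conditioned matrices are componentwise near to singularity. *SIAM Review*, 41:102–112, 1999.

[10] R.M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 23:309–311, 1978.

[11] H. Lev-Ari and T. Kailath. Lattice filter parametrization and modeling of nonstationary processes. *IEEE Transactions on Information Theory*, 30:2–16, 1984.

[12] G. Baxter. A convergence equivalence related to polynomials orthogonal on the unit circle. *Transactions of the American Mathematical Society*, 99:471–487, 1961.

# Appendix

## A Lower bound – Proof of Theorem 1

The normalization along a critical cycle is standard and is also Rump's starting point [8, 9]. The elimination below follows the Schur recursion of nonstationary linear prediction [11]. The idea of controlling a matrix through the decay of its reflection coefficients goes back to Baxter [12]. Here the principal minors control the reflection coefficients in one direction only, and those in the other direction may grow exponentially.

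**Lemma 7.** *Let $\delta_1,\dots,\delta_{L-1}\ge0$ and $P_0,\dots,P_L>0$ satisfy*

$$P_0=P_1=1,\qquad P_k^2-P_{k-1}P_{k+1}=2^{k-1}\delta_k\quad(1\le k<L). \tag{4}$$

*Let $M\in\mathbb C^{L\times L}$ have $|M_{ii}|=1$ and $|M_{ij}|\le1$ for $i<j$. Suppose that, for all $1\le i<a\le L$, the submatrix with rows $i+1,\dots,a$ and columns $i,\dots,a-1$ has determinant of modulus at most $\delta_{a-i}$. Then $|\det M|\ge P_L$.*

*Proof.* Put $q_k=P_{k+1}/P_k$. Then $q_0=1$, and (4) reads

$$q_{k-1}-q_k=\frac{2^{k-1}\delta_k}{P_{k-1}P_k}. \tag{5}$$

For a set $H$ with $M_H$ invertible and for $u,v\notin H$, write

$$m_H(u,v):=M_{uv}-M_{u,H}M_H^{-1}M_{H,v}.$$

We use the conventions $m_\emptyset(u,v)=M_{uv}$ and $\det M_\emptyset=1$. The standard identities for Schur complements are

$$|\det M_{H\cup\{u\},\,H\cup\{v\}}|=|m_H(u,v)|\,|\det M_H| \tag{6}$$

and, for $w\notin H\cup\{u,v\}$ with $m_H(w,w)\ne0$,

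$$m_{H\cup\{w\}}(u,v)=m_H(u,v)-\frac{m_H(u,w)\,m_H(w,v)}{m_H(w,w)}. \tag{7}$$

All intervals below are intervals of integers. We prove the following by induction on $k=0,\dots,L-1$, for every interval $[i,a]\subseteq[1,L]$ with $a-i=k$ and every $j$ with $a<j\le L$:

$$
\begin{aligned}
&\text{(a)}\quad |m_{(i,a]}(i,i)|\ge q_k\quad\text{and}\quad|m_{[i,a)}(a,a)|\ge q_k,\\
&\text{(b)}\quad |\det M_{[i,a]}|\ge P_{k+1},\\
&\text{(c)}\quad |m_{[i,a)}(a,j)|\le2-q_k,\\
&\text{(d)}\quad |m_{(i,a]}(i,j)|\le2^k/P_k.
\end{aligned}
$$

For $k=0$ these are the assumptions on the entries. Let $k\ge1$. The Schur complements in (a), (c) and (d) exist by (b) at the previous step.

Put $H=(i,a)$, which has $k-1$ elements. The induction hypotheses for $[i,a-1]$ and $[i+1,a]$ give

$$|m_H(i,i)|\ge q_{k-1},\qquad |m_H(a,a)|\ge q_{k-1},\qquad |m_H(a,j)|\le2-q_{k-1},$$

$$|m_H(i,v)|\le 2^{k-1}/P_{k-1}\quad\text{for all }v\ge a.$$

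Moreover $|\det M_H|\ge P_{k-1}$, by (b) if $k\geq2$ and by convention if $k=1$. The submatrix with rows $H\cup\{a\}$ and columns $H\cup\{i\}$ is one of those in the hypothesis of the lemma. So (6) gives

$$|m_H(a,i)|\le\delta_k/P_{k-1}.$$

Combining these bounds with $q_{k-1}P_{k-1}=P_k$ and (5), we obtain for all $v\ge a$

$$\frac{|m_H(a,i)|\,|m_H(i,v)|}{q_{k-1}}\le\frac{2^{k-1}\delta_k}{P_{k-1}P_k}=q_{k-1}-q_k. \tag{8}$$

*Proof of (a) and (b).* Apply (7) with $w=a$ to the entry $(i,i)$, and with $w=i$ to the entry $(a,a)$. In both cases, (8) with $v=a$ bounds the subtracted term by $q_{k-1}-q_k$. This gives (a). By (6), $|\det M_{[i,a]}|\ge q_kP_k=P_{k+1}$, which is (b).

*Proof of (c).* Apply (7) with $w=i$ to the entry $(a,j)$, and use (8) with $v=j$:

$$|m_{[i,a)}(a,j)|\le(2-q_{k-1})+(q_{k-1}-q_k)=2-q_k.$$

*Proof of (d).* Apply (7) with $w=a$ to the entry $(i,j)$:

$$|m_{(i,a]}(i,j)|\le\frac{2^{k-1}}{P_{k-1}}\Big(1+\frac{2-q_{k-1}}{q_{k-1}}\Big)=\frac{2^k}{P_k}.$$

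This completes the induction. Statement (b) for $[1,L]$ is the claim. ∎

*Proof of Theorem 1.* The first inequality holds because the determinant is the product of the eigenvalues. For the second, scale $A$ so that $\zeta(A)=1$, and restrict it to the vertices of the given critical cycle. Let $L\ge g$ be the length of this cycle. If $L=1$, its determinant has modulus $1>\theta_g$. So assume $L\ge2$.

Label the vertices so that the entries of the cycle are $A_{12},A_{23},\dots,A_{L1}$. Their product has modulus one, so a positive diagonal similarity makes each of them have modulus one. This changes neither principal minors nor cycle products.

Any entry $A_{ij}$ with $i\neq j$ forms a cycle product with $A_{j,j+1},\dots,A_{i-1,i}$, where indices are modulo $L$. A diagonal entry is a cycle product by itself. Since $\zeta(A)=1$, it follows that $|A_{ij}|\le1$ for all $i,j$.

Suppose, for a contradiction, that $|\det A_S|\le\theta_g^{|S|}$ for every arc $S$. Principal minors of order less than $g$ vanish, because each term in their expansion is a product over cycles of length less than $g$. Set

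$$\delta_k=0\quad(k<g),\qquad\delta_k=\theta_g^k\quad(k\ge g).$$

Define $M_{ij}=A_{i,j+1}$, again with indices modulo $L$. The diagonal entries of $M$ have modulus one, and all its entries have modulus at most one. Its submatrix with rows $i+1,\dots,a$ and columns $i,\dots,a-1$ is $A_S$ for the arc $S=\{i+1,\dots,a\}$. Thus $M$ satisfies the hypotheses of Lemma 7.

It remains to solve (4). Write $s=s_g$, set $P_k=1$ for $k\le g$, and set

$$P_{g-1+n}=s^n\Big(1+n\,\frac{1-s}{s}\Big),\qquad n\ge0.$$

The two definitions agree at $n=0$ and $n=1$. Equation (4) is immediate for $k<g$. For $k=g-1+n\ge g$, equation (3) gives

$$P_k^2-P_{k-1}P_{k+1}=s^{2n-2}(1-s)^2=\tfrac12s^{2k}=2^{k-1}\theta_g^k.$$

All $P_k$ are positive. Lemma 7 now yields

$$|\det A|=|\det M|\ge P_L\ge s^{L-g+1}\ge s^L>\theta_g^L.$$

This contradicts the assumption for the arc consisting of the whole cycle. ∎

## B Diagonal scaling – Proof of Corollary 2

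By Theorem 1 with $g=1$, or trivially if the graph is acyclic, $\zeta(A)<3+2\sqrt2$. Choose $t$ strictly between these two numbers. We use the standard scaling by path weights. Let $x_i$ be the supremum of

$$t^{-n}\,|A_{i_0i_1}\cdots A_{i_{n-1}i_n}|$$

over all $n\ge0$ and all index sequences with $i_0=i$. The empty product gives $x_i\ge1$. Removing a cycle from a sequence does not decrease its value, so $x_i$ is finite. Prepending an index gives $|A_{ij}|x_j\le tx_i$. Hence $X=\mathrm{diag}(x_1,\dots,x_p)$ has the required property.

For the second claim, let $A$ have entries $2$ above the diagonal and $1$ on and below it. Every principal submatrix has the same form. Subtracting from each row the next one turns all rows but the last into the unit vectors $e_2^T,e_3^T,\dots$, while the last row consists of ones. So every principal minor is $\pm1$. The cycle product $A_{12}A_{23}\cdots A_{p1}$ equals $2^{p-1}$. Every diagonally similar matrix therefore has an entry of modulus at least $2^{1-1/p}$, which tends to $2$. ∎

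## C Large cycle products – Proof of Proposition 5

Let $p=5n$. For each $i$ modulo $n$, take five variables $h_i,a_i,a_i',b_i,b_i'$. Let $A$ be the matrix of the updates

$$
\begin{aligned}
a_i&\leftarrow h_i+\tfrac13a_i', & a_i'&\leftarrow a_i,\\
b_i&\leftarrow\tfrac23h_i+\tfrac43a_i'-\tfrac13b_i', & b_i'&\leftarrow b_i,\\
h_{i+1}&\leftarrow-\tfrac23a_i'+b_i'.
\end{aligned}
$$

The cycle passing through $h_i,a_i,a_i',b_i,b_i',h_{i+1}$ for all $i$ has product $(4/3)^n$.

We claim that $\rho_{\rm do}(A)\le1$. Suppose $x=zA_Sx$ with $|z|<1$, and extend $x$ by zero outside $S$. Denote its coordinates by the names of the variables, and put $w=z^2$. Solving within block $i$ gives

$$a_i'=Uh_i,\qquad b_i'=V\big(\tfrac23+\tfrac43U\big)h_i.$$

Here $U=w/(1-w/3)$ if both $a_i$ and $a_i'$ belong to $S$, and $U=0$ otherwise. Likewise $V=w/(1+w/3)$ if both $b_i$ and $b_i'$ belong to $S$, and $V=0$ otherwise.

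Thus $h_{i+1}$ is either zero or $zGh_i$, where $G=-\frac23U+\frac23V+\frac43UV$. The possible values of $G$ are

$$0,\qquad-\frac{2w/3}{1-w/3},\qquad\frac{2w/3}{1+w/3},\qquad\frac{8w^2/9}{1-w^2/9}.$$

Each has modulus at most one. Hence $|h_{i+1}|\le|z||h_i|$ around the ring, and all $h_i$ vanish. The displayed formulas then give $a_i'=b_i'=0$, and the updates give $a_i=b_i=0$. So $x=0$, and $A_S$ has no eigenvalue of modulus above one.

Finally, take $B=0.99A$. Then $\rho_{\rm do}(B)\le0.99$ and $CP(B)\ge(0.99^5\cdot4/3)^n\ge(5/4)^n$. ∎
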